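# Conditional Lower Bounds for Mixed-Integer Difference Constraints and Optimal Retiming

Claude

*Autonomous unpublished manuscript*

A system of inequalities $x_v-x_u\le w_{uv}$ with short rational weights can be solved in nearly linear time if its unknowns are all real or all integer. For sparse systems with unknowns of both kinds, and for the minimum-period retiming of sparse circuits, the known algorithms take essentially quadratic time. This paper gives conditional lower bounds for these two problems. Under the Orthogonal Vectors hypothesis, neither can be solved in $O(|V|^{7/6-\varepsilon})$ time for any $\varepsilon>0$. Under a stronger, quantified form of that hypothesis, neither can be solved in $O(|V|^{2-\varepsilon})$ time, so that the algorithms of Leiserson and Saxe have the optimal exponent on sparse graphs. Both bounds hold for randomized algorithms, for graphs of bounded degree, and for numbers of $O(\log|V|)$ bits. Both also follow from corresponding hypotheses about general Boolean formulas.

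## 1. INTRODUCTION

Solving difference constraints over the reals is a shortest-paths problem, and rounding the weights down handles the case in which every unknown is an integer. Leiserson and Saxe [14] studied the case in between. Since we are after lower bounds, we state it as a decision problem.

PROBLEM MI. *Given a directed graph $G=(V,E)$, a set $V_I\subseteq V$ of integer vertices, and a rational weight $w_{uv}$ on each edge, decide whether there are real numbers $x(v)$ such that*
$$x(v)-x(u)\le w_{uv}$$
*for all $(u,v)\in E$, and $x(v)\in\mathbf Z$ for all $v\in V_I$.*

Their motivation was the optimization of synchronous circuits. A *circuit* is a directed graph whose vertices, or *gates*, have nonnegative delays. Each edge, or *wire*, carries a number $\mathrm{reg}(u,v)\ge0$ of registers, and every cycle carries at least one register. The *clock period* is the greatest total delay of the gates on a register-free path, endpoints included. A *retiming* is a map $r:V\to\mathbf Z$ for which the new register counts $\mathrm{reg}(u,v)+r(v)-r(u)$ are all nonnegative.

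PROBLEM R. *Given a circuit and a number $c$, decide whether some retiming has clock period at most $c$.*

Leiserson and Saxe solved Problem MI in $O(|V||E|+|V|^2\log|V|)$ time [14] and Problem R in $O(|V||E|)$ time [15]. They conjectured that on sparse graphs, Problem MI cannot be solved within the $O(|V||E|)$ bound then known for its two pure variants. The pure variants have since become much easier. When the weights are $O(\log|V|)$-bit multiples of a common unit, the algorithm of Bernstein, Nanongkai, and Wulff-Nilsen [5] solves them in nearly linear expected time. It is natural to ask whether the mixed problem will follow, or whether it really is harder.

We give evidence that it is harder by a polynomial factor. Call an instance *lean* if all in-degrees and out-degrees are at most 2 and its numbers are small in the following sense. In Problem MI, the weights lie in $[-1,2]$ and are multiples of $1/M$ for an integer $M\le|V|^2$. In Problem R, the delays and $c$ are integers no greater than $|V|^2$. We prove two statements for lean instances of either problem and for every $\varepsilon>0$.

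1. An $O(|V|^{7/6-\varepsilon})$-time algorithm would refute the Orthogonal Vectors hypothesis. It would also beat exhaustive search by an exponential factor for the satisfiability of polynomial-size Boolean formulas (Theorem 6).
2. An $O(|V|^{2-\varepsilon})$-time algorithm would refute the quantified Orthogonal Vectors hypothesis. It would also beat exhaustive search by an exponential factor for polynomial-size sentences $\forall\xi\,\exists\eta\,F(\xi,\eta)$ with two equally long blocks of Boolean variables (Theorem 7).

The first statement separates the mixed problem from the pure ones under a standard assumption. The second determines the exponent under a stronger and less studied one. We know of no earlier superlinear lower bound for either problem. The conjecture of [14] in its literal form concerns a logarithmic factor, and we do not decide it.

Earlier evidence for $|V||E|$ barriers in sparse graphs comes from finding a short cycle [3, 16], and the same approach gives bounds for computing many prescribed distances [10]. Those reductions ask whether *some* prescribed pair of vertices is close. What we can express in Problem MI is that *every* prescribed pair is close, and so they do not apply. Several of the usual starting points, including the APSP, 3SUM, and exponential-time hypotheses, have also recently been refuted (see [4] and the account in [11]). We use none of these.

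Our constructions borrow several ideas. Staggered offsets that let one graph answer a series of queries appear in lower bounds for partially dynamic shortest paths [17, 18]. Graphs whose unique shortest paths are straight lines were used by Coppersmith and Elkin [9], and squared edge lengths by Bodwin and Hoppenworth [6]. Advancing several coordinates in turn is Hesse's device [13]. These last three papers bound the sizes of distance preservers, hopsets, and shortcut sets, whereas we make the paths carry out a computation. Reducing from branching programs follows Abboud, Hansen, Vassilevska Williams, and Williams [1].

Section 2 reviews the hypotheses and a simple model of computation. Section 3 shows how a ring of integer vertices tests many distances at once. Section 4 builds graphs whose shortest paths run programs, and Section 5 combines the two constructions. Section 6 gives extensions and describes a limit on what such reductions can show.

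## 2. ORTHOGONAL VECTORS AND BRANCHING PROGRAMS

This section collects known material. Algorithms run on a word RAM with logarithmic word size and may be randomized with bounded error. All our reductions are deterministic. We write $[N]$ for $\{0,\ldots,N-1\}$.

PROBLEM OV. *Given two lists of $N$ vectors in $\{0,1\}^d$, decide whether a vector of the first list is orthogonal to a vector of the second.*

The *OV hypothesis* [20], in its moderate-dimension form [12], says that Problem OV cannot be solved in $O(N^{2-\delta}d^{O(1)})$ time for any $\delta>0$.

PROBLEM QOV$_k$. *Given lists $A_1,\ldots,A_k,B_1,\ldots,B_k$, each of $N$ vectors in $\{0,1\}^d$, decide whether for every choice of one vector from each $A_i$, there is a choice of one vector from each $B_i$ such that no coordinate is 1 in all $2k$ chosen vectors.*

The *quantified OV hypothesis* says that there are no $k$ and $\delta>0$ for which Problem QOV$_k$ can be solved in $O(N^{2k-\delta}d^{O(1)})$ time. The case $k=1$ is the Hitting Set hypothesis of Abboud, Vassilevska Williams, and Wang [2]. Versions with more quantifiers were proposed by Bringmann and Chaudhury [7].

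Our reductions do not depend on the form of the orthogonality test. They apply to any *formula*, by which we mean a binary tree of AND and OR operations with literals at the leaves. We evaluate formulas by branching programs of the following kind.

A *program* has $k$ *parties*, each holding one *item* from a finite set. It has $W$ *states*, among them a start state and an accepting state, and it runs for $T$ *rounds* of $k$ steps each. For $t\in[T]$ and $1\le i\le k$, step $kt+i$ belongs to party $i$. For each step and each item its party might hold, a table lists the allowed transitions between states. The program *accepts* a $k$-tuple of items if some sequence of allowed transitions, one per step, leads from the start state to the accepting state.

LEMMA 1. *Let $F_1,\ldots,F_L$ be formulas with $S$ leaves each, in which every variable is a given function of the item of one party. Then some program with $LS$ rounds and $S+2$ states accepts exactly the tuples that satisfy all $L$ formulas.*

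*Proof.* Evaluate a single formula from left to right, skipping a right subformula whenever its left sibling determines the value of their parent. The current leaf and its value determine either the final answer or the next leaf to examine, and that leaf lies farther to the right. Take as states the leaves, numbered by $[S]$, and the two answers. In round $t$, the party that knows the value of leaf $t$ makes the corresponding transition out of state $t$. All other transitions leave the state unchanged.

For $L$ formulas, run their programs in succession. In the last step of each program but the final one, keep only the transitions into the accepting state, and redirect them to the start state. □

The tables can be written down in time linear in their size, given the values of the variables for each item.

## 3. A RING OF INTEGER VERTICES

In this section we reduce the following problem to both Problem MI and Problem R.

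PROBLEM P. *Let $H$ be a directed graph with layers $0,\ldots,h$, where $h\ge1$. Every edge leads from one layer to the next and has an integer length in $[0,\Lambda]$. We are given queries $(s_i,t_i,\tau_i)$ for $i=1,\ldots,p$, where $s_i$ is in layer $0$, $t_i$ is in layer $h$, and $\tau_i$ is an integer in $[0,h\Lambda]$. Query $i$ is met if $\mathrm{dist}(s_i,t_i)\le\tau_i$. Decide whether every query is met.*

Put $K=h\Lambda+1$, so that $\tau_i+1\le K$ for all $i$. The *size* of the instance is $p+K$ plus the number of vertices and edges of $H$.

All the queries must share one copy of $H$, and so a path from $s_i$ may emerge at the wrong terminal $t_j$. We therefore give each query its own fractional offset. With $M=pK$, the constraint graph is as follows.

CONSTRUCTION A *(Constraints).*

A1. Make each vertex of $H$ a real vertex. Give each edge of length $\ell$ the weight $\ell/M$.

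A2. Add integer vertices $z_1,\ldots,z_{p+1}$.

A3. For $1\le i\le p$, add an edge $(z_i,s_i)$ of weight $-iK/M$ and an edge $(t_i,z_{i+1})$ of weight $1+(iK-\tau_i-1)/M$.

A4. Add an edge $(z_{p+1},z_1)$ of weight $-1$.

LEMMA 2. *The constraints of Construction A are unsatisfiable if and only if every query is met.*

*Proof.* Suppose query $i$ is met. Summing the constraints from $z_i$ to $z_{i+1}$ along a shortest path in $H$ gives
$$x(z_{i+1})-x(z_i)\le 1+\frac{\mathrm{dist}(s_i,t_i)-\tau_i-1}{M}<1 .$$
Integrality then forces $x(z_{i+1})\le x(z_i)$. If every query is met, we obtain $x(z_{p+1})\le x(z_1)$, which contradicts line A4.

Now suppose query $g$ is not met. Let $x(z_i)=0$ for $i\le g$ and $x(z_i)=1$ for $i>g$. For each vertex $v$ of $H$, let
$$x(v)=\min\Big\{0,\ \min_{1\le i\le p}\Big(x(z_i)+\frac{\mathrm{dist}(s_i,v)-iK}{M}\Big)\Big\}.$$
The edges of $H$ are satisfied, by the triangle inequality and the nonnegativity of the lengths. The edges $(z_i,s_i)$ and $(z_{p+1},z_1)$ are satisfied by definition.

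Consider an edge $(t_j,z_{j+1})$. Its weight is at least 1, so it is satisfied if $x(t_j)=0$. Otherwise the minimum defining $x(t_j)$ is attained at some $i$, and we must show that
$$x(z_{j+1})-x(z_i)\le 1+D/M,\qquad\text{where } D=(j-i)K+\mathrm{dist}(s_i,t_j)-\tau_j-1 .$$
We always have $D\ge-(p-1)K-K=-M$, so the right side is nonnegative. The left side is positive only when $i\le g\le j$, and it then equals 1. In that case $D\ge0$. Indeed, either $i<j$, or else $i=j=g$ and $\mathrm{dist}(s_g,t_g)\ge\tau_g+1$. □

Retiming is a special case of Problem MI [15], so a lower bound for it needs a separate construction. We use a ring that is one register short when all queries are met. Let $c=(3p+1)K-1$.

CONSTRUCTION B *(Circuit).*

B1. Make each vertex of $H$ a gate of delay 0. Subdivide each edge of length $\ell$ by a gate of delay $\Lambda-\ell$. Call this part the *core*.

B2. Add gates $z_1,\ldots,z_{p+1}$ of delay $pK$ and a gate $z_0$ of delay $c$.

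B3. For $1\le i\le p$, add a gate $e_i$ of delay $iK$, a gate $f_i$ of delay $(p-i)K+\tau_i+1$, and wires $z_i\to e_i\to s_i$ and $t_i\to f_i\to z_{i+1}$.

B4. Add wires $z_{p+1}\to z_0\to z_1$.

B5. Place one register on each wire $f_i\to z_{i+1}$, one on $z_{p+1}\to z_0$, and none elsewhere.

Deleting the wires $f_i\to z_{i+1}$ leaves an acyclic graph, so every cycle carries a register.

LEMMA 3. *The circuit of Construction B has no retiming with period at most $c$ if and only if every query is met.*

*Proof.* A path of length $\ell$ from $s_i$ to $t_j$ in $H$ has delay $K-1-\ell$ in the core. Its extension from $z_i$ to $z_{j+1}$ therefore has delay
$$c+1+(i-j)K+\tau_j-\ell. \tag{1}$$

Suppose every query is met. By (1), for each $i$ there is such a path from $z_i$ to $z_{i+1}$ with delay greater than $c$. The paths $z_{p+1}\to z_0$ and $z_0\to z_1$ also have delay greater than $c$. To achieve period $c$, each of these $p+2$ paths needs a register. Together, however, they form a closed walk with $p+1$ registers, and retiming preserves the number of registers on a closed walk, counted with multiplicity.

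Suppose instead that query $g$ is not met. Let $r=-1$ on $z_0$ and on $z_{g+1},\ldots,z_{p+1}$, and let $r=0$ elsewhere. Each of these gates had a register on its only input wire, so $r$ is a retiming. Afterward, the gates $z_1,\ldots,z_g$ have registers on their input wires, the gates $z_{g+1},\ldots,z_{p+1}$ have registers on their output wires, and $z_0$ has both. Hence a register-free path either consists of $z_0$ alone, with delay $c$, or avoids $z_0$ and contains $z$-gates only at its ends.

If the path contains two $z$-gates, it leads from $z_i$ to $z_{j+1}$ with $i\le g\le j$. Then (1) is at most $c$, since either $i<j$, or $i=j=g$ and $\ell>\tau_g$. Otherwise the path contains at most one $z$-gate, one $e$-gate, and one $f$-gate, each of delay at most $pK$. Its delay within the core is at most $K-1$, so its total delay is at most $3pK+K-1=c$. □

LEMMA 4. *There is a constant $C\ge2$ such that an instance of Problem P of size at most $n$ can be transformed in $O(n)$ time into either of the following, with $Cn$ vertices and the opposite answer:*

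1. *a lean instance of Problem MI with $p+1$ integer vertices;*
2. *a lean instance of Problem R with $c<4pK$.*

*Proof.* In both constructions, only vertices of $H$ can have large degree. Replace each of them by a binary in-tree and a binary out-tree with a common root.

In Construction A, make the new vertices real and give the new edges weight 0. An old solution extends by copying values throughout the trees, and the root values of a new solution satisfy the old constraints. In Construction B, give the new gates delay 0 and the new wires no registers, and count them as part of the core. The proof of Lemma 3 is unchanged.

Finally, add isolated vertices to reach $Cn$. The numbers are small enough because $M=pK\le n^2$ and $c<4pK\le4n^2$. □

## 4. SHORTEST PATHS WHICH RUN PROGRAMS

A path can simulate a program if its vertices record the state and all $k$ items, but such a graph has a vertex for every tuple. We save space by treating each item as a line and recording only the current point on that line. When a party needs its item, the path guesses the slope. Convex edge lengths force all the guesses to agree.

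Consider a program with $k$ parties, $T$ rounds, and $W$ states, in which the items of each party are the pairs $(a,b)\in[X]\times[U]$. We regard $(a,b)$ as the *line* $t\mapsto a+tb$. Let $Y=X+TU$.

CONSTRUCTION C *(Simulation).*

C1. For $0\le j\le kT$, layer $j$ has a vertex $(j,\omega,y)$ for each state $\omega$ and each $y\in[Y]^k$.

C2. Take any step $j=kt+i$, any line $(a,b)$, any transition $\omega\to\omega'$ allowed for that line at that step, and any $y\in[Y]^k$ with $y_i=a+tb$. Add an edge of length $b^2$ from $(j-1,\omega,y)$ to $(j,\omega',y')$, where $y'$ is $y$ with $b$ added to coordinate $i$.

The edges are well defined because $a+(t+1)b<Y$. The graph has
$$(kT+1)\,WY^k\ \text{ vertices and at most }\ kTW^2XUY^{k-1}\ \text{ edges}. \tag{2}$$
For fixed $k$, it can be built in time proportional to the sum of these bounds. Write $\mathrm{in}(y)$ for the vertex of layer 0 with the start state and position $y$. Write $\mathrm{out}(y)$ for the vertex of layer $kT$ with the accepting state and position $y$.

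LEMMA 5. *For all $a\in[X]^k$ and $b\in[U]^k$,*
$$\mathrm{dist}\big(\mathrm{in}(a),\mathrm{out}(a+Tb)\big)\ge T\|b\|^2,$$
*where $\|b\|^2=\sum_i b_i^2$. Equality holds if and only if the program accepts the lines $(a_1,b_1),\ldots,(a_k,b_k)$.*

*Proof.* Take any path between the two vertices, and let $\beta_{it}$ be the amount it adds to coordinate $i$ in round $t$. The endpoints force $\sum_t\beta_{it}=Tb_i$, so the length of the path is
$$\sum_{i,t}\beta_{it}^2=T\|b\|^2+\sum_{i,t}(\beta_{it}-b_i)^2 .$$
This proves the inequality.

If the path has length $T\|b\|^2$, then $\beta_{it}=b_i$ for all $i$ and $t$. Its edge for step $kt+i$ thus comes from a line that has slope $b_i$ and takes the value $a_i+tb_i$ at time $t$. The only such line is $(a_i,b_i)$. The states along the path therefore form an accepting computation on the given lines. Conversely, an accepting computation yields a path with $\beta_{it}=b_i$ throughout. □

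## 5. TWO LOWER BOUNDS FOR PROBLEMS MI AND R

This section uses Lemma 5 in two ways. In the first, each query names the items completely, and one long path checks many pairs. In the second, each query names only the intercepts, and a short path chooses the slopes.

### Long Paths

Suppose we have two lists $A$ and $B$ of $N$ objects each, and a formula $F$ with $S$ leaves. Each variable of $F$ is a given function either of the object from $A$ or of the object from $B$. We wish to know whether $F$ holds for all $N^2$ pairs.

ALGORITHM E *(Every pair).*

E1. Let $L=\lceil N^{1/4}\rceil$, and pad both lists to length $L^4$ by repeating objects. Split them into blocks $A^1,\ldots,A^L$ and $B^1,\ldots,B^L$ of size $L^3$. Index each block by the lines in $[L^2]\times[L]$.

E2. For each $g=1,\ldots,L$, use Lemma 1 to form a two-party program with $T=LS$ rounds. It accepts lines $\lambda$ and $\mu$ exactly when $F(A^g[\lambda],B^j[\mu])$ holds for all $j=1,\ldots,L$.

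E3. Apply Construction C to each program. Form an instance of Problem P with the query $(\mathrm{in}(a),\mathrm{out}(a+Tb),T\|b\|^2)$ for every $a\in[L^2]^2$ and $b\in[L]^2$.

E4. Solve these $L$ instances by way of Lemma 4. Answer yes if all their queries are met.

By Lemma 5, all queries of instance $g$ are met exactly when $F$ holds throughout $A^g\times B$. The algorithm is therefore correct.

The parameters in (2) are $k=2$, $T=LS$, $W=S+2$, $X=L^2$, $U=L$, and $Y=(S+1)L^2$. Each graph has $O(L^5S^4)$ vertices and $O(L^6S^4)$ edges, and it comes with $L^6$ queries. With $h=2T$ and $\Lambda=L^2$, all thresholds are at most $h\Lambda$, and $K=O(L^3S)$. Thus an instance of size $O(L^6S^4)$ checks $L^7$ pairs.

THEOREM 6. *Let $0<\varepsilon\le1/6$. Suppose that Problem MI or Problem R can be solved on lean instances in $O(|V|^{7/6-\varepsilon})$ time. Then*

1. *Problem OV can be solved in $O(N^{2-\varepsilon}d^5)$ time, so the OV hypothesis is false; and*
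2. *the satisfiability of a formula with $\nu$ variables and $S$ leaves can be decided in $O(2^{(1-\varepsilon/2)\nu}S^5)$ time.*

*Proof.* Since $7/6-\varepsilon\ge1$, the bound for solving the instances also covers the cost of building them. Algorithm E takes time
$$O\big(L\cdot(L^6S^4)^{7/6-\varepsilon}\big)=O(L^{8-6\varepsilon}S^5)=O(N^{2-3\varepsilon/2}S^5).$$
If the assumed algorithm is randomized, repeat each call $O(\log N)$ times and take the majority answer. In either case the total is $O(N^{2-\varepsilon}S^5)$.

For part 1, let $F$ say that the two vectors have a common 1. This formula has $2d$ leaves. For part 2, let $A$ and $B$ list the assignments to the two halves of the variables, with $N=2^{\lceil\nu/2\rceil}$, and let $F$ be the negation of the given formula. □

A deterministic algorithm would have a further consequence. Williams [21] showed that if the satisfiability of polynomial-size formulas can be decided deterministically in $2^\nu/\nu^{\omega(1)}$ time, then NEXP is not contained in nonuniform $\mathrm{NC}^1$. A deterministic nearly linear algorithm for optimal retiming would therefore prove this separation.

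### Free Slopes

Fix $k\ge1$. Let $F(a,b)$ be a formula with $S$ leaves, where $a,b\in[N]^k$ and each variable is a given function of a single pair $(a_i,b_i)$. We wish to decide whether
$$\forall a\in[N]^k\ \ \exists b\in[N]^k\ \ F(a,b). \tag{3}$$

In Construction C, the endpoint and the length of an accepting path both depend on $b$. We append $k$ layers that cancel both dependences.

CONSTRUCTION D *(Return to the start).*

D1. Apply Lemma 1 and Construction C to $F$, with $X=U=N$ and $T=S$.

D2. Append $k$ new layers, each a copy of $[Y]^k$. Regard the vertices $\mathrm{out}(y)$ as new layer 0.

D3. Take any $1\le i\le k$, any $a',b'\in[N]$, and any $y$ with $y_i=a'+Tb'$. Add an edge of length $T(N^2-b'^2)$ from $y$ in new layer $i-1$ to the vertex of new layer $i$ obtained by replacing $y_i$ with $a'$.

D4. For each $a\in[N]^k$, form a query from $\mathrm{in}(a)$ to the vertex $a$ of the last layer, with threshold $kTN^2$.

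Consider a path through the new layers that ends at $a$. Only its $i$th edge can change coordinate $i$, so that edge has $a'=a_i$. The path therefore starts at $\mathrm{out}(a+Tb)$ for some $b\in[N]^k$, and its length is $kTN^2-T\|b\|^2$. Every $b\in[N]^k$ gives such a path. Hence the distance in the query for $a$ is
$$kTN^2+\min_{b\in[N]^k}\Big(\mathrm{dist}\big(\mathrm{in}(a),\mathrm{out}(a+Tb)\big)-T\|b\|^2\Big).$$
By Lemma 5, the query is met exactly when $F(a,b)$ holds for some $b$. Thus all queries are met if and only if (3) is true.

Here $W=S+2$ and $Y=(S+1)N$, and we may take $h=k(T+1)$ and $\Lambda=TN^2$. Besides the vertices and edges counted in (2), there are $kY^k$ new vertices, $kN^2Y^{k-1}$ new edges, and $N^k$ queries. The instance of Problem P therefore has
$$\text{size } O(N^{k+1}S^{k+2})\qquad\text{and}\qquad K=O(N^2S^2), \tag{4}$$
although (3) ranges over $N^{2k}$ tuples.

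THEOREM 7. *Let $0<\varepsilon\le1$. Suppose that Problem MI or Problem R can be solved on lean instances in $O(|V|^{2-\varepsilon})$ time. Then*

1. *for each fixed $k\ge3/\varepsilon$, Problem QOV$_k$ can be solved in $O(N^{2k-1}d^{2k+4})$ time, so the quantified OV hypothesis is false; and*
2. *a sentence $\forall\xi\in\{0,1\}^\nu\,\exists\eta\in\{0,1\}^\nu\,F(\xi,\eta)$, where $F$ is a formula with $S$ leaves, can be decided in $O(2^{(2-\varepsilon/2)\nu}S^{O(1/\varepsilon)})$ time.*

*Proof.* By Lemma 4 and (4), one call to the assumed algorithm decides (3), in total time
$$O\big(N^{(2-\varepsilon)(k+1)}S^{2k+4}\big).$$

For part 1, let $a_i$ and $b_i$ index the lists $A_i$ and $B_i$. Let $F$ say that in every coordinate, one of the chosen vectors is 0. Then $S=2kd$, and $(2-\varepsilon)(k+1)\le2k-1$.

For part 2, take $k=\lceil4/\varepsilon\rceil$. Split each of $\xi$ and $\eta$ into $k$ blocks of $\lceil\nu/k\rceil$ variables, adding dummy variables if necessary. Let $a_i$ and $b_i$ be the assignments to the $i$th blocks. Then $N=2^{\lceil\nu/k\rceil}$, and $(2-\varepsilon)(k+1)/k\le2-\varepsilon/2$. □

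## 6. EXTENSIONS AND CONCLUSIONS

This section extends Theorem 7 to restricted instances. It then explains why the quadratic bound uses a hypothesis with alternating quantifiers.

### Few Integer Unknowns and Approximate Retiming

Algorithm T of [14] solves one real system and then runs Dijkstra's algorithm $|V_I|$ times. If [5] is used for the first stage, it solves a lean instance in expected time $|V|(1+|V_I|)\log^{O(1)}|V|$. Under the quantified hypothesis, this dependence on $|V_I|$ has the right exponent throughout its range.

COROLLARY 8. *Assume the quantified OV hypothesis, and let $0<\varepsilon\le\alpha\le1$. None of the following can be done in $O(|V|^{1+\alpha-\varepsilon})$ time on lean instances:*

1. *solving Problem MI when $|V_I|\le|V|^\alpha$;*
2. *solving Problem R when $c<|V|^\alpha$;*
3. *finding a retiming whose period is within a factor $1+|V|^{-\alpha}$ of the minimum.*

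*Proof.* Take $k\ge6/\varepsilon$, and apply Construction D to an instance of QOV$_k$. Let $n=\Theta(N^{k+1}S^{k+2})$ bound the size of the result. By (4), we have $K=O(n^{2/(k+1)})=O(n^{\varepsilon/2})$. Put
$$p=\lfloor n^\alpha/(4K)\rfloor=\Omega(n^{\alpha-\varepsilon/2}),$$
which is positive for large $n$. Divide the queries into $O(n^{1-\alpha+\varepsilon/2})$ groups of at most $p$, and apply Lemma 4 to each group together with the whole graph.

Each resulting instance has $Cn$ vertices. It has at most $p+1\le n^\alpha$ integer vertices in the case of Problem MI, and $c<4pK\le n^\alpha$ in the case of Problem R. An algorithm for task 1 or task 2 would solve them all in $O(n^{2-\varepsilon/2}\log n)$ time, including repetitions. Since $(2-\varepsilon/2)(k+1)\le2k-1$, this contradicts the hypothesis.

Periods are integers, and $c(1+|V|^{-\alpha})<c+1$ when $c<|V|^\alpha$. An algorithm for task 3 therefore returns a retiming with period at most $c$ whenever one exists. The period can be computed in linear time, so this solves task 2. □

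### Short Refutations

One might hope to raise the exponent in Theorem 6 all the way to 2. The next observation is an obstacle.

PROPOSITION 9. *Suppose the weights in Problem MI are fractions with a common denominator, all numerators and the denominator having $O(\log|V|)$ bits. Then both satisfiability and unsatisfiability have certificates that can be checked deterministically in $O(|E|+|V|^{3/2}\log|V|)$ time.*

*Proof.* If the system is satisfiable, the algorithms of [14] produce a solution with $O(\log|V|)$-bit entries, and this is a certificate. A cycle of negative weight certifies unsatisfiability.

Suppose the system is unsatisfiable but has no such cycle. Then there is a cyclic sequence of distinct integer vertices $v_1,\ldots,v_q$ with
$$\sum_i\lfloor\mathrm{dist}(v_i,v_{i+1})\rfloor<0 .$$
This is the criterion behind Algorithm U of [14]. Fix a simple shortest path for each consecutive pair.

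The certificate lists explicitly those paths that have at most $\sqrt{|V|}$ vertices. There are at most $|V|$ other paths, so some set of $O(\sqrt{|V|}\log|V|)$ vertices meets them all, by the usual sampling argument [19]. For each vertex in this set, the certificate gives a shortest-path in-tree and a shortest-path out-tree. For each long path, it names a vertex of the set lying on that path.

The checker computes the weights of the listed paths and of all tree paths to and from the roots. It thereby obtains the weight $\ell_i$ of an actual walk from $v_i$ to $v_{i+1}$, and it tests whether $\sum_i\lfloor\ell_i\rfloor<0$. The certificate just described passes the test. The test is sound because every solution satisfies $x(v_{i+1})-x(v_i)\le\lfloor\ell_i\rfloor$. □

We can now argue as Carmosino et al. do [8]. Suppose a deterministic reduction from Problem OV established an exponent greater than $3/2$ for lean instances of Problem MI. Guessing and checking the answers to its calls would give a nondeterministic $O(N^{2-\delta}d^{O(1)})$-time proof that two lists contain no orthogonal pair. We know of no such proof system. The obstacle does not arise for Problem QOV$_k$, since either answer to that problem can already be certified in $O(N^kd)$ time.

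Two questions remain. The first is whether the OV hypothesis alone implies an exponent greater than $7/6$. The second is whether the quadratic bound follows from the Hitting Set hypothesis, since Theorem 7 requires $k$ to grow as $\varepsilon$ decreases.
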